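# An asymptotically exact Hessian from on-the-fly reduced-order models: application to shape optimization with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods that build a reduced-order model on the fly reproduce the objective and its gradient at each center. With many shape parameters, however, most design directions are never sampled. We determine the curvature that the reduced model assigns to those directions for steady, incompressible Navier–Stokes flow. It depends on two choices that do not affect the underlying optimization problem: the mesh motion and the form of the viscous term. With Laplacian mesh motion and the viscous term $\Delta u+2\nabla(\nabla\cdot u)$, the reduced Hessian is exact up to a compact operator, for every admissible basis and every nonsingular flow. In three dimensions, no other combination of isotropic elastic mesh motion and grad-div coefficient has this property. The result holds even though no finite basis approximates the flow sensitivities uniformly. It leads to a trust-region method that locally reduces the error by a factor $(Ck^{-1/3})^k$ in $k$ iterations, where $C$ and the basis size are independent of the number of shape parameters.

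## 1. Introduction

The cost of optimizing a shape immersed in a flow is dominated by the number of flow solves. On-the-fly model reduction lowers this number by building a Galerkin model from the primal and adjoint solutions met along the optimization path, and using it inside a trust region [1, 2, 3]. Wen and Zahr [4, 5] extended the approach to hyperreduced models and established global convergence. In [4] the trust-region model is the quadratic Taylor polynomial of the hyperreduced objective, and the basis is carried from shape to shape by an elastic mesh motion.

The quality of a step therefore rests on the reduced Hessian, which the convergence theory only requires to be bounded. The basis grows by two vectors per iteration, so it may be much smaller than the number $N_\mu$ of parameters. This raises a question: *what curvature does the reduced model assign to the directions it has never seen, and can that curvature be correct?*

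Earlier work obtains curvature in two ways. The first is to approximate the sensitivities. All $N_\mu$ initial sensitivities can be added to the basis [4], and the reduced Newton method of [6] controls the Hessian through the sensitivity errors. For subspace methods in eigenvalue optimization, superlinear convergence with several parameters is proved in [7] by sampling additional nearby points. The second way is to derive the symbol of the shape Hessian and imitate it with a preconditioner [8, 9, 10]. This does not describe the Hessian of a reduced model. We are not aware of a result that makes the reduced shape Hessian accurate with a basis size independent of $N_\mu$.

This work shows that the answer depends on how the equations are written for velocity fields that are not solenoidal. A basis vector carried by a moving mesh loses its zero divergence, and a small model lacks the pressure modes to restore it. For Laplacian mesh motion, the lost divergence is harmonic to leading order. On harmonic functions the pressure Schur complement equals $1/2$ up to a compact operator, a classical property of the Cosserat spectrum [11, 12]. A grad-div term with coefficient exactly $2$ can therefore stand in for all the missing modes. The contributions are:

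1. an estimate showing that, for this formulation and any admissible basis of size $n$, all but $2n+O(\epsilon^{-d})$ eigenvalues of the reduced Hessian relative to the true one are within $\epsilon$ of $1$;
2. a basis construction for which all of them are, with $n=O(\epsilon^{-d})$;
3. a superlinear convergence rate independent of $N_\mu$; and
4. an explicit formula for the error of the other formulations, with a proof that the sensitivities cannot be compressed.

The analysis is at the level of the differential equation. Discretization error is not studied, and no numerical experiments are reported.

Section 2 states the problem. Section 3 analyzes the reduced Hessian, and Section 4 treats the trust-region method. Section 5 compares the formulations in common use.

## 2. Problem formulation

This section introduces the flow equations (Section 2.1), the objective (Section 2.2), and the shape parametrization (Section 2.3). We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product.

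### 2.1. Governing equations

The initial design is a bounded, connected, smooth domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with inward unit normal $\mathbf n$. The design wall $\Gamma$ is an open subset of $\partial\Omega$. The flow satisfies
$$
-\Delta u+\mathrm{Re}\,(u\cdot\nabla)u+\nabla p=b,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=u_D. \tag{1}
$$
Here $\mathrm{Re}\ge0$, the force $b$ is smooth on $\mathbb R^d$, and $u_D$ is smooth, has zero net flux, and vanishes on $\Gamma$. Let
$$
\mathcal V=H^1_0(\Omega)^d,\qquad \mathcal Q=L^2_0(\Omega),\qquad X=\mathcal V\times\mathcal Q,
$$
where $\mathcal V$ has the inner product $(\nabla\cdot,\nabla\cdot)$ and $L^2_0$ denotes zero mean. For $\gamma\in\mathbb R$, the residual of $U=(u,p)$ against $(v,q)\in X$ is
$$
r(U;v,q)=\int \nabla u:\nabla v+\gamma(\nabla\cdot u)(\nabla\cdot v)+\mathrm{Re}\,(u\cdot\nabla)u\cdot v-p\,\nabla\cdot v-q\,\nabla\cdot u-b\cdot v . \tag{2}
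$$

**Assumption 1.** Problem (1) has a smooth solution $U$ at which the linearization of (2) is an isomorphism $X\to X'$.

The assumption does not depend on $\gamma$, because the grad-div term can be absorbed into the pressure.

### 2.2. Quantities of interest

We consider objectives
$$
j(U)=\int \frac\omega2\Big(|\nabla u|^2+\gamma(\nabla\cdot u)^2\Big)+G(x,u), \tag{3}
$$
where $\omega$ is a constant and $G$ is a polynomial of degree at most two in $u$ with smooth coefficients. This class contains dissipation, enstrophy, and velocity tracking.

**Remark 1.** The flow and the objective do not depend on $\gamma$. Up to an additive constant in (3), the values $\gamma=-1,0,1$ give the vorticity, gradient, and stress forms. The value $\gamma=2$ gives $\Delta u+2\nabla(\nabla\cdot u)$, the operator of Navier's molecular derivation [13], so we call it the *Navier form*. Grad-div terms are a standard finite element stabilization [14].

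### 2.3. Optimization formulation

Let $\mathcal S$ be the closure of $C_c^\infty(\Gamma)$ in $H^{1/2}(\partial\Omega)$. A normal displacement $h$ is extended to a mesh displacement $V=E_ah$ by
$$
(1-a)\Delta V+2a\,\nabla(\nabla\cdot V)=0\ \text{ in }\Omega,\qquad V=h\mathbf n\ \text{ on }\partial\Omega, \tag{4}
$$
where $0\le a<1$. Linear elasticity with Poisson ratio $\nu$ corresponds to $a=1/(3-4\nu)$ (plane strain if $d=2$). Laplacian mesh motion corresponds to $a=0$. The map $E_a:\mathcal S\to H^1(\Omega)^d$ is bounded.

A *design space* is any subspace $\mathcal D\subset C_c^\infty(\Gamma)$ of finite dimension $N_\mu$. A small $\mu\in\mathcal D$ defines the domain $\Omega_\mu=(\mathrm{id}+E_a\mu)(\Omega)$, which does not depend on $a$. Fields are carried to $\Omega_\mu$ by composition. This is the continuous counterpart of keeping nodal values fixed on a moving mesh, as in [4].

Taking the integrals (2)–(3) over $\Omega_\mu$ defines the Lagrangian
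$$
L(z,\mu)=j(U,\mu)-r(U;\Lambda,\mu),\qquad z=(U,\Lambda),\quad \Lambda=(\lambda,\pi)\in X .
$$
By the implicit function theorem and elliptic regularity, $L(\cdot,\mu)$ has a branch of stationary points $z(\mu)$ that is smooth in $(x,\mu)$. These are the primal and adjoint solutions. The function to be minimized is $f(\mu)=L(z(\mu),\mu)$. Define
$$
B_\mu=L_{zz}(z(\mu),\mu),\qquad Z_\mu=\partial_\mu z(\mu),\qquad H_\mu=\nabla^2f(\mu),
$$
and omit the subscript at $\mu=0$. We identify bilinear forms with operators.

By Assumption 1, $B$ is an invertible self-adjoint operator on $X^2$. Differentiating $L_z=0$ gives
$$
B_\mu Z_\mu=-L_{z\mu},\qquad H_\mu=L_{\mu\mu}-Z_\mu^*B_\mu Z_\mu . \tag{5}
$$
The pulled-back integrands involve the mesh motion only through $V$ and $\nabla V$. Hence $Z$, $H$, and $L_{\mu\mu}$ extend boundedly to $\mathcal S$ at $\mu=0$. Constants denoted by $C$ never depend on $\mathcal D$ or on the reduced basis.

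## 3. Model reduction

We first express the Hessian error through $B$ and $Z$ (Section 3.1). We then identify a cancellation in that expression (Section 3.2) and turn it into error estimates (Section 3.3).

### 3.1. Projection-based model reduction

We use the affine variant of the reduced model in [4]. Given a center $\mu$ and a subspace $X_n\subset X$ of dimension $n$, the state is sought in $U(\mu)+X_n$ and the residual is tested against $X_n$. We call $X_n$ *admissible at $\mu$* if $\Lambda(\mu)\in X_n$ and the reduced Jacobian is invertible there. Let $\hat f$ be the reduced objective, $\hat H_\mu$ its Hessian at the center, and $P$ the orthogonal projector onto $X_n^2$. The reduced Jacobian is invertible exactly when $PB_\mu P$ is invertible on $X_n^2$.

**Lemma 1.** *If $X_n$ is admissible at $\mu$, then $\hat f$ and $f$ have the same value and gradient at $\mu$. Moreover, for any $y\in Z_\mu h+X_n^2$ and $y'\in Z_\mu h'+X_n^2$,*
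$$
(\hat H_\mu-H_\mu)(h,h')=\langle B_\mu y,y'\rangle-\big\langle (PB_\mu P)^{-1}PB_\mu y,\;PB_\mu y'\big\rangle. \tag{6}
$$

*Proof.* The reduced primal–adjoint pair is the stationary point of $L$ on $z(\mu)+X_n^2$. At the center it equals $z(\mu)$, which gives the first claim. Its sensitivity is $\Pi Z_\mu$, where $\Pi=(PB_\mu P)^{-1}PB_\mu$. Therefore
$$
\hat H_\mu=L_{\mu\mu}-(\Pi Z_\mu)^*B_\mu\Pi Z_\mu .
$$
Subtracting (5) gives (6) for $y=Z_\mu h$ and $y'=Z_\mu h'$. The right side of (6) equals $\langle B_\mu(I-\Pi)y,(I-\Pi)y'\rangle$, so it is unchanged when elements of $X_n^2$ are added to $y$ or $y'$. ∎

Call $H^\flat=L_{\mu\mu}(z(0),0)$ the *frozen Hessian*. It is the curvature obtained by moving the mesh while holding the primal and adjoint nodal values fixed. The proof shows that
$$
\operatorname{rank}(\hat H-H^\flat)\le 2n,\qquad H^\flat-H=Z^*BZ. \tag{7}
$$
In all but $2n$ directions, the reduced model thus uses the frozen Hessian. We will see in Section 5 that $Z$ is not small in those directions. However, $B$ is indefinite, so $Z^*BZ$ can still be small.

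### 3.2. A curvature-aware formulation

Let $\mathfrak S$ be the class of compact operators between Hilbert spaces whose singular values satisfy $\sigma_i=O(i^{-1/d})$. It is closed under sums, adjoints, and composition with bounded operators. By Weyl's law it contains the embedding $H^1(\Omega)\to L^2(\Omega)$.

The divergence maps $\mathcal V$ onto $\mathcal Q$ [15]. Let $\mathcal V_0$ be its kernel, and let $S=\operatorname{div}\operatorname{div}^*$ be the pressure Schur complement, which is invertible on $\mathcal Q$. Let $\mathcal H\subset\mathcal Q$ be the subspace of harmonic functions, with orthogonal projector $P_{\mathcal H}$.

**Lemma 2** (Crouzeix [12]). *The operator $S$ is the identity on $\mathcal H^\perp=\Delta H_0^2(\Omega)$, and $S-\frac12$ maps $\mathcal H$ boundedly into $H^1(\Omega)$. Consequently $(S-\frac12)P_{\mathcal H}$ and $S^{-1}-I-P_{\mathcal H}$ belong to $\mathfrak S$.*

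*Proof.* The argument is recalled in Appendix A. ∎

Every $v\in\mathcal V$ has the orthogonal decomposition $v=w+\operatorname{div}^*S^{-1}\theta$, with $w\in\mathcal V_0$ and $\theta=\nabla\cdot v$. In these terms,
$$
(\nabla v,\nabla v')=(\nabla w,\nabla w')+(S^{-1}\theta,\theta'). \tag{8}
$$
From now on we identify $(v,q)\in X$ with $(w,\theta,q)\in\mathcal V_0\times\mathcal Q\times\mathcal Q$ and use the product norm, which is equivalent to the original one. Elements of $X^2$ are written $y=(w,\theta,q,w^*,\theta^*,q^*)$, where the starred entries are the adjoint components.

Define a self-adjoint operator $B^\circ$ by
$$
\langle B^\circ y,y\rangle=(\nabla w,\omega\nabla w-2\nabla w^*)+\big((1+\gamma+P_{\mathcal H})\theta,\ \omega\theta-2\theta^*\big)+2(q,\theta^*)+2(q^*,\theta),
$$
and a closed subspace
$$
\mathcal I=\{y:\ w=w^*=0,\ \ \theta,\theta^*\in\mathcal H,\ \ q=2\theta,\ \ q^*=2\theta^*-2\omega\theta\}.
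$$
Let $T$ be the orthogonal projector onto $\mathcal I^\perp$.

**Lemma 3.** *Under Assumption 1, $K:=B-B^\circ\in\mathfrak S$. If $a=0$, then also $TZ\in\mathfrak S$.*

*Proof.* See Appendix A. ∎

For Laplacian mesh motion, the sensitivities therefore lie in $\mathcal I$ up to a compact error. For $y\in\mathcal I$, direct substitution gives
$$
\langle B^\circ y,y\rangle=(2+\gamma)(\theta,\omega\theta-2\theta^*)+8(\theta,\theta^*)-4\omega(\theta,\theta)=(\gamma-2)\,(\theta,\omega\theta-2\theta^*).
$$
This vanishes for the Navier form. By polarization, $\gamma=2$ then implies
$$
B^\circ=B^\circ T+TB^\circ(I-T). \tag{9}
$$

### 3.3. Error estimation

The first estimate places no restriction on how the basis is built.

**Theorem 1.** *Let Assumption 1 hold, with $a=0$ and $\gamma=2$. For every $X_n$ admissible at $0$, the operator $\hat H-H$ on $\mathcal S$ satisfies*
$$
\sigma_{2n+i}(\hat H-H)\le C\,i^{-1/d},\qquad i\ge1 .
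$$

*Proof.* By (7) and (9),
$$
H^\flat-H=Z^*KZ+Z^*B^\circ(TZ)+(TZ)^*B^\circ(I-T)Z .
$$
This operator does not depend on $X_n$, and it lies in $\mathfrak S$ by Lemma 3. The remainder $\hat H-H^\flat$ has rank at most $2n$. ∎

**Corollary 1.1.** *Suppose also that $H(h,h)\ge\alpha\|h\|_{\mathcal S}^2$ on $\mathcal D$, with $\alpha>0$. Then at most $2n+(C/\alpha\epsilon)^d$ of the $N_\mu$ eigenvalues of $\hat H$ relative to $H$ on $\mathcal D$ lie outside $[1-\epsilon,1+\epsilon]$.*

*Proof.* Restricting to $\mathcal D$ and passing to the norm defined by $H$ multiplies singular values by at most $1/\alpha$. ∎

To remove the exceptional eigenvalues, the basis must preserve the cancellation (9). We call $X_n$ *split* if, in the coordinates $(w,\theta,q)$,
$$
X_n=W\times Q\times Q,\qquad W\subset\mathcal V_0,\quad Q\subset\mathcal Q,\quad P_{\mathcal H}Q\subset Q .
$$
For a split space, $P$ commutes with $B^\circ$. It also maps $\mathcal I$ into itself, so it commutes with $T$.

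To insert a snapshot $(w,\theta,q)$ into a split space, we add $w$ to $W$, and we add the components of $\theta$ and $q$ in $\mathcal H$ and $\mathcal H^\perp$ to $Q$. The dimension grows by at most nine.

**Remark 2.** Splitting is a variant of supremizer enrichment [16]. It requires linear Stokes and biharmonic solves on the initial domain, with operators that do not change during the optimization.

**Lemma 4.** *Let Assumption 1 hold, with $\gamma=2$, and set $\beta=\|B^{-1}\|^{-1}$. Let $X_n$ be a split space containing $\Lambda(\mu)$. Suppose that $\|(I-P)K\|\le\beta/4$ and $\|B_\mu-B\|\le\epsilon\le\beta/4$. Then $X_n$ is admissible at $\mu$, and*
$$
|(\hat H_\mu-H_\mu)(h,h')|\le C\big(\|Ky\|+\epsilon\|y\|+\|Ty\|\big)\|y'\|+C\|y\|\,\|Ty'\|, \tag{10}
$$
*where $y=(I-P)Z_\mu h$ and $y'=(I-P)Z_\mu h'$.*

*Proof.* For $x\in X_n^2$ we have $(I-P)B^\circ x=0$. Hence
$$
\|PB_\mu x\|\ge\|Bx\|-\|(I-P)Kx\|-\epsilon\|x\|\ge\tfrac\beta2\|x\|,
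$$
so $\|(PB_\mu P)^{-1}\|\le2/\beta$. Now insert $B_\mu=B^\circ+K+(B_\mu-B)$ in (6). In the first term, bound $\langle B^\circ y,y'\rangle$ using (9). In the second, $PB^\circ y=0$ gives $\|PB_\mu y\|\le\|Ky\|+\epsilon\|y\|$. ∎

Let the *seed space* $Y_m$ be the smallest split space such that $Y_m^2$ contains the first $m$ left singular vectors of both $K$ and $TZ$. It has dimension at most $36m$ and does not depend on $\mathcal D$. If $a=0$ and $X_n\supset Y_m$, then Lemma 3 gives
$$
\|(I-P)K\|+\|(I-P)TZ\|\le Cm^{-1/d}. \tag{11}
$$

**Theorem 2.** *Let Assumption 1 hold, with $a=0$ and $\gamma=2$. For all sufficiently large $m$, every split space containing $Y_m$ and $\Lambda(0)$ is admissible at $0$, and*
$$
|(\hat H-H)(h,h')|\le Cm^{-1/d}\|h\|_{\mathcal S}\|h'\|_{\mathcal S}\qquad\text{for all }h,h'\in\mathcal S .
$$

*Proof.* Apply Lemma 4 with $\epsilon=0$. Since $K$ is self-adjoint, $\|Ky\|\le\|(I-P)K\|\,\|y\|$. Since $T$ commutes with $P$, we have $Ty=(I-P)TZh$. The claim follows from (11). ∎

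**Remark 3.** The singular vectors serve only to quantify the seed size. By compactness, the left side of (11) tends to zero along any sequence of spaces whose projectors converge strongly to the identity. A sufficiently rich coarse space can therefore replace $Y_m$ in the next section.

## 4. Superlinearly convergent trust-region method

We now place split spaces in the trust-region method of [4] (Section 4.1) and prove a convergence rate that is uniform in the design space (Section 4.2).

### 4.1. A trust-region method with split bases

The mesh motion is assembled once, on the initial design, and the basis is not truncated.

**Algorithm 1.** Choose $m$, $\Delta_0>0$, and $0<\eta_1<\eta_2<1$. Set $\mu_0=0$. While $\nabla f(\mu_k)\ne0$, perform the following steps.

1. *Model update.* Take the smallest split space containing $Y_m$ and the snapshots $U(\mu_i)-U(\mu_0)$ and $\Lambda(\mu_i)$ for $i\le k$. Let $P_k$ be the associated projector and $\hat H_k$ the reduced Hessian at $\mu_k$.
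2. *Step computation.* Let $s_k$ minimize $\nabla f(\mu_k)s+\frac12\hat H_k(s,s)$ over $s\in\mathcal D$ with $\|s\|_{\mathcal S}\le\Delta_k$.
3. *Step acceptance.* Let $\varrho_k$ be the ratio of actual to predicted reduction. Set $\mu_{k+1}=\mu_k+s_k$ if $\varrho_k\ge\eta_1$, and $\mu_{k+1}=\mu_k$ otherwise.
4. *Radius update.* Use the rule of [4]. In particular, $\Delta_{k+1}\ge\Delta_k$ if $\varrho_k\ge\eta_2$.

### 4.2. Convergence independent of the number of parameters

**Assumption 2.**

- **(A1)** $H(h,h)\ge\alpha\|h\|_{\mathcal S}^2$ on $\mathcal D$, with $\alpha>0$. We equip $\mathcal D$ with the norm $|h|=H(h,h)^{1/2}$.
- **(A2)** The smooth branch $z(\mu)$ is defined on the ball $|\mu|\le\rho_0$ in $\mathcal D$. On this ball, $B_\mu$, $Z_\mu$, and $H_\mu$ are Lipschitz in operator norm with constant $M>0$.

**Theorem 3.** *Let Assumptions 1–2 hold, with $a=0$ and $\gamma=2$, and let $g$ be the dual norm of $\nabla f(0)$. There are constants $m,c,C>0$, depending only on $\Omega,\omega,B,Z,\alpha$, and $\eta_2$, with the following property. If*
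$$
g\le c\,\min\{\rho_0,\ \Delta_0,\ M^{-1}N_\mu^{-1/3}\}, \tag{12}
$$
*then Algorithm 1 accepts every step and converges to a strict local minimizer $\mu^\star$ of $f$ on $\mathcal D$. Moreover,*
$$
|\mu_k-\mu^\star|\le\big(Ck^{-1/3}\big)^k\,|\mu_0-\mu^\star|,\qquad k\ge1 .
$$
*The basis at iteration $k$ has dimension at most $36m+18(k+1)$.*

*Proof.* The dimension bound follows from the construction. We first prove linear convergence and then improve it.

*Linear convergence.* Put $\kappa=(1-\eta_2)/5$ and $\epsilon=3Mg$. Take $c\le1/3$, so that $3g\le\rho_0$ and $\epsilon\le N_\mu^{-1/3}$. On the ball $|\mu|\le3g$, the operators $B_\mu$, $Z_\mu$, and $H_\mu$ are within $\epsilon$ of their values at $0$.

For $m$ large and $c$ small, Lemma 4 and (11) apply to every model that the algorithm builds in this ball. They give $\|\hat H_k-H_{\mu_k}\|\le C(m^{-1/d}+\epsilon)$. Fix $m$ and $c$ so that
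$$
\|\hat H_k-H\|\le\kappa,\qquad\|H_\mu-H\|\le\kappa,\qquad \tfrac54\alpha^{-1/2}g\le\Delta_0 .
$$

We claim that each $s_k$ is the full step $-\hat H_k^{-1}\nabla f(\mu_k)$, that $|s_k|\le\frac54 2^{-k}g$, and that $\varrho_k\ge\eta_2$. The full step at $k=0$ satisfies the length bound. Suppose that the claim holds before iteration $k$ and that the full step at iteration $k$ satisfies the length bound. This step lies inside the trust region, so it equals $s_k$, and $|\mu_k+s_k|\le3g$. Taylor's theorem gives a point $\zeta$ on the step with
$$
\varrho_k=2-\frac{H_\zeta(s_k,s_k)}{\hat H_k(s_k,s_k)}\ge1-\frac{2\kappa}{1-\kappa}\ge\eta_2 .
$$
With $\bar H_k=\int_0^1H_{\mu_k+ts_k}\,dt$, the next full step satisfies
$$
\hat H_{k+1}s_{k+1}=-\nabla f(\mu_{k+1})=(\hat H_k-\bar H_k)s_k. \tag{13}
$$
Hence $|s_{k+1}|\le\frac{2\kappa}{1-\kappa}|s_k|\le\frac12|s_k|$, which completes the induction.

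The iterates therefore converge to a critical point $\mu^\star$ with positive definite Hessian, and
$$
|\mu_k-\mu^\star|\le2|s_k|\le3g\,2^{-k}. \tag{14}
$$

*Superlinear convergence.* Fix $k$. We may assume that $s_0,\dots,s_k$ are nonzero, since otherwise $\mu_k=\mu^\star$. Put
$$
e_i=s_i/|s_i|,\qquad Z_\star=Z_{\mu^\star},\qquad F_i=P_{i+1}-P_i .
$$
The reduced spaces are nested and split. The $F_i$ are thus mutually orthogonal projectors that commute with $T$.

By (14), $\|Z_\mu-Z_\star\|\le2^{-i}$ on the segment $[\mu_i,\mu_{i+1}]$. Since $z(\mu_{i+1})-z(\mu_i)$ lies in the range of $P_{i+1}$, we obtain $\|(I-P_{i+1})Z_\star e_i\|\le2^{-i}$. It follows that
$$
\begin{aligned}
(I-P_i)Z_{\mu_i}e_i&=F_iZ_\star e_i+O(2^{-i}),\\
(I-P_i)Z_{\mu_i}e_{i+1}&=(F_i+F_{i+1})Z_\star e_{i+1}+O(2^{-i}).
\end{aligned}
$$
Pair (13) at index $i$ with $e_{i+1}$. Use $\|\bar H_i-H_{\mu_i}\|\le2^{-i}$, and apply (10) to the two vectors just displayed. The result is
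$$
\frac{|s_{i+1}|}{|s_i|}\le C(t_i+t_{i+1}), \tag{15}
$$
where
$$
t_i=\|F_iK\|+\|F_iTZ\|+\|F_i(Z_\star-Z|_{\mathcal D})\|+\|F_i\,\epsilon Z_\star\|+2^{-i}.
$$

Each of the four operators $K$, $TZ$, $Z_\star-Z|_{\mathcal D}$, and $\epsilon Z_\star$ has singular values $\sigma_l\le Cl^{-1/3}$. For the first two this is Lemma 3. The last two have rank at most $N_\mu$ and norm at most $CN_\mu^{-1/3}$.

Let $A$ be any of these operators. For each nonzero $F_i$, choose a unit vector $x_i$ in its range with $\|A^*x_i\|=\|F_iA\|$. These vectors are orthonormal, so Ky Fan's maximum principle gives
$$
\sum_{i=0}^k\|F_iA\|^2\le\sum_{l=1}^{k+1}\sigma_l(A)^2\le Ck^{1/3}.
$$
Thus $\sum_{i\le k}t_i^2\le Ck^{1/3}$. By (15) and the arithmetic–geometric mean inequality,
$$
\frac{|s_k|}{|s_0|}\le\Big(\frac1k\sum_{i<k}\frac{|s_{i+1}|^2}{|s_i|^2}\Big)^{k/2}\le\big(Ck^{-1/3}\big)^k .
$$
The theorem follows from (14) and $|s_0|\le\frac54g\le\frac54(1+\kappa)|\mu_0-\mu^\star|$. ∎

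**Remark 4.** The rate and the basis size are uniform in $\mathcal D$, but the starting condition (12) is not. Apart from a constant and the factor $N_\mu^{-1/3}$, its last entry is the Kantorovich condition for Newton's method with the exact Hessian. The principle that a compact Hessian error leads to superlinear convergence is classical for conjugate gradient and quasi-Newton methods [17, 18].

**Remark 5.** The hypotheses can be met for arbitrarily large $N_\mu$ with fixed $B$, $Z$, and $\alpha$. Take Stokes dissipation, with $\mathrm{Re}=0$, $b=0$, $\omega=1$, and $G=G(x)$, and suppose that $\partial_{\mathbf n}u\neq0$ on $\overline\Gamma$. The Hadamard formulas give
$$
\nabla f(0)h=\int_\Gamma\big(\tfrac12|\partial_{\mathbf n}u|^2-G\big)h,\qquad H(h,h)=\|\nabla u'\|_{L^2}^2+\int_\Gamma(c_0-\partial_{\mathbf n}G)h^2 .
$$
Here $u'$ is the Stokes flow with boundary values $-h\,\partial_{\mathbf n}u$, and the bounded function $c_0$ does not involve $\partial_{\mathbf n}G$. The operators $B$ and $Z$ do not depend on $G$. If $-\partial_{\mathbf n}G$ is large, (A1) holds on all of $\mathcal S$. Condition (12) holds when $G|_\Gamma$ is close enough to $\frac12|\partial_{\mathbf n}u|^2$.

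**Remark 6.** The Navier form is a sum of element contributions, so empirical quadrature applies to it. The model in Algorithm 1 is unchanged by weights that reproduce the value, gradient, and Hessian of the reduced Lagrangian at the center. These conditions are linear in the weights. By Carathéodory's theorem they can be met with $O((n+N_\mu)^2)$ nonzero, nonnegative weights. We do not claim Theorem 3 for the smaller constraint sets used in [4].

## 5. Comparison of formulations

This section computes the reduced curvature of short waves for all $a$ and $\gamma$. Fix $x_0\in\Gamma$ and a unit tangent vector $\xi$ at $x_0$, and put
$$
\tau=\partial_{\mathbf n}u(x_0),\qquad \tau^*=\omega\,\partial_{\mathbf n}u(x_0)-2\,\partial_{\mathbf n}\lambda(x_0).
$$
Both vectors are tangential, because $u$ and $\lambda$ are solenoidal and vanish on $\Gamma$. Neither depends on $a$ or $\gamma$.

**Theorem 4.** *Under Assumption 1, there is a sequence $h_\ell\in C_c^\infty(\Gamma)$, converging weakly to zero in $\mathcal S$, such that for every $a$, every $\gamma$, and every $X_n$ admissible at $0$,*
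$$
H(h_\ell,h_\ell)\to\tau\cdot\tau^*+(\tau\cdot\xi)(\tau^*\cdot\xi), \tag{16}
$$
$$
\hat H(h_\ell,h_\ell),\ H^\flat(h_\ell,h_\ell)\to\Big(1+\frac{a^2}2\Big)\tau\cdot\tau^*+\gamma\,\frac{2+2a+a^2}4\,(\tau\cdot\xi)(\tau^*\cdot\xi). \tag{17}
$$
*Furthermore, replace $E_a$ by any linear extension of $h\mathbf n$ to smooth fields that is bounded from $\mathcal S$ to $H^1$. Let $\dot u_\ell$ be the velocity sensitivity in the direction $h_\ell$. Then every finite-dimensional subspace $\mathcal V_n\subset\mathcal V$ satisfies*
$$
\liminf_{\ell\to\infty}\ \operatorname{dist}_{\mathcal V}(\dot u_\ell,\mathcal V_n)\ge|\tau\cdot\xi|/\sqrt2 . \tag{18}
$$

*Proof.* See Appendix B. ∎

The limit (16) is the principal symbol of the true Hessian, for which we claim no novelty; see [8, 9, 10]. By (18), the Kolmogorov widths of the sensitivities over the unit ball of $\mathcal S$ do not tend to zero, unless the wall shear vanishes identically. Theorem 2 therefore cannot be obtained by approximating the sensitivities.

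**Corollary 4.1.** *Suppose that $\tau\cdot\tau^*\ne0$.*

1. *If $d=3$, the limits (16) and (17) agree for all $\xi$ if and only if $a=0$ and $\gamma=2$.*
2. *If $d=2$, the ratio of (17) to (16) is*
$$
R=\frac{4+2a^2+\gamma\,(2+2a+a^2)}8,
$$
*independently of the Reynolds number, the flow, and the objective.*
3. *In either dimension, suppose that (16) is positive, and let $R$ be the ratio of the limits. There is $\alpha>0$ such that, for every $N_\mu$ and $\epsilon>0$, some design space of dimension $N_\mu$ satisfies (A1) and has the following property. For every admissible $X_n$, at least $N_\mu-2n$ eigenvalues of $\hat H$ relative to $H$ lie within $\epsilon$ of $R$.*

*Proof.* For the first claim, $\xi\perp\tau$ forces $a=0$, and then $\xi\parallel\tau$ forces $\gamma=2$. For the second, $(\tau\cdot\xi)(\tau^*\cdot\xi)=\tau\cdot\tau^*$ when $d=2$.

For the third, weak convergence lets us select successively $N_\mu$ members of the sequence whose cross terms in $H$, $H^\flat$, and the inner product of $\mathcal S$ are arbitrarily small. On their span, (A1) holds with a fixed $\alpha$, and $|H^\flat(h,h)-RH(h,h)|\le\epsilon H(h,h)$. The rank bound in (7) completes the proof. ∎

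Whenever $R\ne1$, an accurate Hessian thus requires $n\ge N_\mu/2$ in the worst case. Table 1 evaluates $R$ for the common formulations.

**Table 1.** Ratio of reduced to true curvature for short waves. The first four columns apply when $d=2$, and when $d=3$ with $\xi\parallel\tau$.

| Mesh motion | Vorticity, $\gamma=-1$ | Gradient, $\gamma=0$ | Stress, $\gamma=1$ | Navier, $\gamma=2$ | $d=3$, $\xi\perp\tau$, any $\gamma$ |
|---|---|---|---|---|---|
| Laplacian | 0.25 | 0.5 | 0.75 | **1** | **1** |
| Elasticity, $\nu=0.3$ | 0.150 | 0.577 | 1.005 | 1.432 | 1.154 |

**Remark 7.** On a convex quadratic objective, a full step along an eigendirection with ratio $R>0$ has $\varrho=2-1/R$. It is therefore rejected when $R\le1/2$, as happens for the vorticity form. In two dimensions, the stress form with $\nu=0.3$ is almost exact because two errors nearly cancel. That coincidence does not survive in three dimensions.

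**Remark 8.** In [4, Section 3.4], the interior mesh motion is only required to keep the mesh well conditioned. This is enough for the value and gradient at a center. By (17), the interior motion enters the reduced Hessian at leading order.

## 6. Conclusion

In directions that its snapshots have not explored, an on-the-fly reduced model takes its curvature from the mesh motion and the form of the viscous term. Laplacian mesh motion with the Navier form makes this curvature exact to leading order. In three dimensions it is the only member of the family considered that does so. With split bases, the Hessian is uniformly accurate and the trust-region method converges superlinearly, with a rate and a basis size independent of the number of parameters.

Several questions remain open. We have not shown that the exponents in Theorems 1–3 are sharp, or that uniform superlinear convergence fails for the other formulations when all snapshots are kept. Estimates uniform in the mesh size, outflow boundaries, and compressible flow also require further work.

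## Appendix A. Proof of the structural lemmas

*Proof of Lemma 2.* The space $\Delta H_0^2$ is closed in $L^2$, and its orthogonal complement consists of the harmonic functions. If $q=\Delta\phi$ with $\phi\in H_0^2$, then $\operatorname{div}^*q=\nabla\phi$, so $Sq=q$. By symmetry, $S$ preserves $\mathcal H$.

Let $q\in\mathcal H$ be smooth up to the boundary. Such functions are dense in $\mathcal H$, because $P_{\mathcal H}$ preserves smoothness by regularity of the biharmonic Dirichlet problem. The field $v=\operatorname{div}^*q$ satisfies $\Delta v=\nabla q$.

Let $\delta\in C^\infty(\overline\Omega)$ equal the distance to $\partial\Omega$ near $\partial\Omega$, and set $\phi=v\cdot\nabla\delta-\frac12\delta q$. Then $\phi=0$ on $\partial\Omega$, and
$$
\Delta\phi=2\nabla v:\nabla^2\delta+v\cdot\nabla\Delta\delta-\tfrac12q\,\Delta\delta .
$$
Hence $\|\phi\|_{H^2}\le C\|q\|_{L^2}$. The harmonic function $(S-\frac12)q=\nabla\cdot v-\frac12q$ has boundary values $\partial_{\mathbf n}\phi$, so its $H^1$ norm is at most $C\|q\|_{L^2}$. Finally,
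$$
S^{-1}-I-P_{\mathcal H}=-2S^{-1}(S-\tfrac12)P_{\mathcal H}. \qquad∎
$$

*Proof of Lemma 3.* In the original variables $y=(v,q,v^*,q^*)$,
$$
\begin{aligned}
\langle By,y\rangle={}&(\nabla v,\omega\nabla v-2\nabla v^*)+\gamma(\theta,\omega\theta-2\theta^*)+2(q,\theta^*)+2(q^*,\theta)\\
&+\int_\Omega G_{uu}(v,v)-2\,\mathrm{Re}\Big[(v\cdot\nabla)v\cdot\lambda+\big((u\cdot\nabla)v+(v\cdot\nabla)u\big)\cdot v^*\Big].
\end{aligned}
$$
After polarization, each term of the second line factors through the embedding $H^1\to L^2$ in one argument. It therefore lies in $\mathfrak S$. By (8), the first line differs from $\langle B^\circ y,y\rangle$ by $((S^{-1}-I-P_{\mathcal H})\theta,\omega\theta-2\theta^*)$. Lemma 2 now gives $K\in\mathfrak S$.

Next let $a=0$, $V=E_0h$, and $Zh=(\dot u,\dot p,\dot\lambda,\dot\pi)$. Write $\equiv$ when the difference of the two sides, as a linear function of $h\in\mathcal S$, belongs to $\mathfrak S$. The map $h\mapsto(V,\dot u,\dot\lambda)$ is bounded into $H^1$, so $(V,\dot u,\dot\lambda)\equiv0$ in $L^2$. Consequently, a differential operator of order $l$ with smooth coefficients, applied to these fields, is $\equiv0$ in $H^{-l}$.

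The adjoint equations are
$$
-\Delta(\lambda-\omega u)+\nabla\pi=G_u+\mathrm{Re}\big[(u\cdot\nabla)\lambda-(\nabla u)^T\lambda\big],\qquad\nabla\cdot\lambda=0 .
$$
Differentiate these equations and (1) with respect to $\mu$ at a fixed point of space. The resulting derivatives are $u'=\dot u-(V\cdot\nabla)u$, $p'=\dot p-V\cdot\nabla p$, and likewise $\lambda'$ and $\pi'$. They satisfy
$$
-\Delta u'+\nabla p'=A_1u',\qquad-\Delta(\lambda'-\omega u')+\nabla\pi'=A_2(u',\lambda'),\qquad\nabla\cdot u'=\nabla\cdot\lambda'=0, \tag{19}
$$
where $A_1$ and $A_2$ have order at most one and smooth coefficients.

Taking the divergence of the first two equations gives $\Delta\dot p\equiv\Delta\dot\pi\equiv0$ in $H^{-2}$. Since $\mathcal H^\perp=\Delta H_0^2$, this means that
$$
\dot p\equiv P_{\mathcal H}\dot p,\qquad\dot\pi\equiv P_{\mathcal H}\dot\pi\qquad\text{in }L^2 .
$$
Because $\Delta V=0$, the expressions $\Delta((V\cdot\nabla)u)$ and $\Delta((V\cdot\nabla)\lambda)$ have order one in $V$. Thus (19) also gives
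$$
-\Delta\dot u+\nabla\dot p\equiv0,\qquad-\Delta(\dot\lambda-\omega\dot u)+\nabla\dot\pi\equiv0\qquad\text{in }H^{-1}.
$$
Equivalently, $\dot u\equiv\operatorname{div}^*\dot p$ and $\dot\lambda-\omega\dot u\equiv\operatorname{div}^*\dot\pi$ in $\mathcal V$. The range of $\operatorname{div}^*$ is $\mathcal V_0^\perp$. By Lemma 2, the coordinates of $Zh$ therefore satisfy
$$
w\equiv w^*\equiv0,\qquad\theta\equiv S\dot p\equiv\tfrac12P_{\mathcal H}\dot p,\qquad\theta^*-\omega\theta\equiv S\dot\pi\equiv\tfrac12P_{\mathcal H}\dot\pi. \tag{20}
$$
So $Z$ differs by an element of $\mathfrak S$ from a map with values in $\mathcal I$. Hence $TZ\in\mathfrak S$. ∎

## Appendix B. Proof of the short-wave limits

*Proof of Theorem 4.* We construct wave packets, compute the mesh motion they generate, and then evaluate each limit.

*Wave packets.* Choose coordinates $x=(x',x_d)$ with $x_0=0$ and $\mathbf n(x_0)=e_d$. Near $x_0$ the wall is a graph $x_d=\psi(x')$ with $\nabla\psi(0)=0$. Put $\eta=x_d-\psi(x')$. The change of variables $x\mapsto(x',\eta)$ preserves volume.

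Fix a real $\zeta\in C_c^\infty(\mathbb R^{d-1})$ with $\|\zeta\|_{L^2}=1$. A *profile* $\varphi(t)$ is a complex polynomial times $e^{-t}$. Its packet is
$$
[\varphi]=\sqrt2\,\ell^{(d-3)/4}\,\zeta(\sqrt\ell\,x')\;\Re\big(e^{i\ell\xi\cdot x'}\varphi(\ell\eta)\big),
$$
multiplied by a fixed cutoff in $\eta$ that equals one near $\eta=0$. Let $D=(i\xi,d/dt)$. For every continuous function $c$, as $\ell\to\infty$,
$$
\ell^2\int_\Omega c\,[\varphi][\tilde\varphi]\to c(x_0)\,\Re\int_0^\infty\varphi\,\overline{\tilde\varphi}\,dt,\qquad
\big\|(1+\ell\eta)\big(\partial_j[\varphi]-\ell[D_j\varphi]\big)\big\|_{L^2}\to0. \tag{21}
$$
The first limit follows from rescaling and the Riemann–Lebesgue lemma. For the second, packets have $L^2$ norm $O(\ell^{-1})$, a derivative of the envelope costs a factor $\ell^{1/2}$, and $\nabla\psi=O(\ell^{-1/2})$ on the support. Terms coming from the cutoff are exponentially small.

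Packets are bounded and weakly null in $H^1$. We let $h_\ell$ be the trace of $[e^{-t}]$.

*The mesh motion.* Put $\varsigma=(i\xi,-1)$ and $v(t)=(e_d-at\varsigma)e^{-t}$. Since $\varsigma\cdot\varsigma=0$,
$$
(D\cdot D)v=2a\varsigma e^{-t},\qquad D(D\cdot v)=(a-1)\varsigma e^{-t}.
$$
Thus $v$ solves (4) with $\nabla$ replaced by $D$, and $v(0)=e_d$.

By (21) and Hardy's inequality, $\partial_i\partial_j[v]-\ell^2[D_iD_jv]\to0$ in $H^{-1}$. The residual of $[v]$ in (4) therefore tends to zero in $H^{-1}$. Adding $(\mathbf n(x')-e_d)[e^{-t}]$, which tends to zero in $H^1$, gives the boundary values $h_\ell\mathbf n$. Coercivity of (4) yields
$$
E_ah_\ell-[v]\to0\quad\text{in }H^1. \tag{22}
$$

*The Hessians.* The frozen Lagrangian has the form $\int_\Omega\Psi(x,V,I+\nabla V)$, with $\Psi$ smooth. Thus $H^\flat$ is the integral of a quadratic form in $(V,\nabla V)$ with smooth coefficients. By (21)–(22), only the Hessian of $\mathbf F\mapsto\Psi(x_0,0,\mathbf F)$ at $\mathbf F=I$ contributes to the limit.

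At $x_0$ we have $u=\lambda=0$, $\nabla u=\tau\otimes e_d$, and $\nabla\lambda=\partial_{\mathbf n}\lambda\otimes e_d$. With $\mathbf k=\mathbf F^{-T}e_d$,
$$
\Psi(x_0,0,\mathbf F)=\det\mathbf F\,\Big\{\tfrac12(\tau\cdot\tau^*)|\mathbf k|^2+\tfrac\gamma2(\tau\cdot\mathbf k)(\tau^*\cdot\mathbf k)+(p\,\partial_{\mathbf n}\lambda+\pi\tau)\cdot\mathbf k+G(x_0,0)\Big\}.
$$
Write $\mathbf F=I+\mathbf M$. The last two terms are linear in $\operatorname{cof}\mathbf F$ and $\det\mathbf F$, so their quadratic parts are combinations of $2\times2$ minors of $\mathbf M$. The quadratic part of $\det\mathbf F\,|\mathbf k|^2$ is
$$
|\mathbf M^Te_d|^2+2\big((\mathbf M^2)_{dd}-\mathbf M_{dd}\operatorname{tr}\mathbf M\big)+\tfrac12\big((\operatorname{tr}\mathbf M)^2-\operatorname{tr}\mathbf M^2\big),
$$
whose last two terms are again sums of minors. Since $\tau$ and $\tau^*$ are tangential, the Hessian evaluated on $\mathbf M=\nabla V$ is, up to minors,
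$$
(\tau\cdot\tau^*)|\nabla V_d|^2+\gamma(\tau\cdot\nabla V_d)(\tau^*\cdot\nabla V_d).
$$

A minor contributes
$$
\Re\int_0^\infty\big(D_jv_r\overline{D_kv_s}-D_kv_r\overline{D_jv_s}\big)\,dt
$$
to the limit. The integrand vanishes if $j,k<d$. If $j<k=d$, the contribution is $-\Re\big(i\xi_jv_r(0)\overline{v_s(0)}\big)$, which is zero because $v(0)$ is real.

Finally, $v_d=(1+at)e^{-t}$, and
$$
\int_0^\infty\big(v_d^2+(v_d')^2\big)dt=1+\frac{a^2}2,\qquad\int_0^\infty v_d^2\,dt=\frac{2+2a+a^2}4 .
$$
This proves (17) for $H^\flat$. It holds for $\hat H$ as well, because $\hat H-H^\flat$ is a bounded operator of finite rank and $h_\ell\rightharpoonup0$.

The true Hessian does not depend on $a$ or $\gamma$. For $(a,\gamma)=(0,2)$, the proof of Theorem 1 shows that $H^\flat-H$ is compact. Substituting these values in (17) gives (16).

*The sensitivities.* The derivatives $u'_\ell$ and $p'_\ell$ in (19) do not depend on the interior mesh motion, apart from an additive constant in $p'_\ell$. We compute them with $a=0$. Then $u'_\ell\to0$ in $L^2$, and (20)–(22) give
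$$
p'_\ell=2\,\nabla\cdot\big((E_0h_\ell\cdot\nabla)u\big)+o(1)=2\ell\,[\,i(\tau\cdot\xi)e^{-t}]+o(1)\quad\text{in }L^2 .
$$
Test the first equation of (19) with $\chi_\ell=[ite^{-t}]\,e_d\in\mathcal V$. By (21),
$$
(\nabla u'_\ell,\nabla\chi_\ell)\to2(\tau\cdot\xi)\int_0^\infty(1-t)e^{-2t}dt=\frac{\tau\cdot\xi}2,\qquad\|\nabla\chi_\ell\|_{L^2}^2\to\frac12 .
$$

For any extension allowed in the theorem, the mesh displacement $V_\ell$ is bounded in $H^1$ and tends to zero in $L^2$. Moreover, $\nabla u_d(x_0)=0$, and $\nabla\chi_\ell$ concentrates at $x_0$. Hence $(\nabla((V_\ell\cdot\nabla)u),\nabla\chi_\ell)\to0$.

It follows that $\dot u_\ell=u'_\ell+(V_\ell\cdot\nabla)u$ satisfies $(\nabla\dot u_\ell,\nabla\chi_\ell)\to(\tau\cdot\xi)/2$. Since $\chi_\ell\rightharpoonup0$, its projection onto $\mathcal V_n$ tends to zero. The Cauchy–Schwarz inequality now gives (18). ∎

## References

[1] E. Arian, M. Fahl, E. W. Sachs. Trust-region proper orthogonal decomposition for flow control. ICASE Report 2000-25, 2000.

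[2] M. J. Zahr, C. Farhat. Progressive construction of a parametric reduced-order model for PDE-constrained optimization. arXiv:1407.7618, 2014.

[3] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization. arXiv:2006.09297, 2020.

[4] T. Wen, M. J. Zahr. A globally convergent method to accelerate large-scale optimization using on-the-fly model hyperreduction: application to shape optimization. arXiv:2206.09942, 2022.

[5] T. Wen, M. J. Zahr. An augmented Lagrangian trust-region method with inexact gradient evaluations to accelerate constrained optimization problems using model hyperreduction. arXiv:2405.14827, 2024.

[6] S. Banholzer, T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, S. Volkwein. An adaptive projected Newton non-conforming dual approach for trust-region reduced basis approximation of PDE-constrained parameter optimization. arXiv:2012.11653, 2020.

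[7] F. Kangal, K. Meerbergen, E. Mengi, W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM J. Matrix Anal. Appl.* 39, 2018.

[8] S. Schmidt, V. Schulz. Impulse response approximations of discrete shape Hessians with application in CFD. *SIAM J. Control Optim.* 48, 2009.

[9] S. Yang, G. Stadler, R. Moser, O. Ghattas. A shape Hessian-based boundary roughness analysis of Navier–Stokes flow. *SIAM J. Appl. Math.* 71, 2011.

[10] J. Kusch, S. Schmidt, N. R. Gauger. An approximate Newton smoothing method for shape optimization. arXiv:1807.11232, 2018.

[11] S. G. Mikhlin. The spectrum of a family of operators in the theory of elasticity. *Russian Math. Surveys* 28, 1973.

[12] M. Crouzeix. On an operator related to the convergence of Uzawa's algorithm for the Stokes equation. In *Computational Science for the 21st Century*, Wiley, 1997.

[13] O. Darrigol. Between hydrodynamics and elasticity theory: the first five births of the Navier–Stokes equation. *Arch. Hist. Exact Sci.* 56, 2002.

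[14] M. A. Olshanskii, A. Reusken. Grad-div stabilization for Stokes equations. *Math. Comp.* 73, 2004.

[15] V. Girault, P.-A. Raviart. *Finite Element Methods for Navier–Stokes Equations.* Springer, 1986.

[16] G. Rozza, K. Veroy. On the stability of the reduced basis method for Stokes equations in parametrized domains. *Comput. Methods Appl. Mech. Engrg.* 196, 2007.

[17] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17, 1980.

[18] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* 24, 1987.
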